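# The Price of Dropping Convexity: Factored Semi-definite Optimization Has Optimal Rate $k^{-3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth convex function $f$ is often minimized over the $n\times n$ positive semi-definite cone through $g(U)=f(UU^\top)$, with $U$ thin. We determine, up to logarithmic factors, the best worst-case rate of a first-order method on $g$ in high dimension. Suppose that $f$ is $M$-smooth and has a minimizer with $\operatorname{Tr}X^\star\le D$ and $\|\nabla f(X^\star)\|_2\le G$. Then the optimal error after $k$ gradient evaluations is

$$\frac{MD^2}{k^2}+\frac{(MD^2)^{1/4}(GD)^{3/4}}{k^{3/2}}.$$

The upper bound is global, needs no strong convexity or strict complementarity, and uses a number of columns polynomial in $k$. The lower bound holds for every randomized method, even when $X^\star$ has rank one. Thus Nesterov's rate survives the factorization when the gradient vanishes at the optimum, but in general the optimal exponent is $3/2$.

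## 1 Introduction

We are interested in the problem

$$\underset{X}{\text{minimize}}\quad f(X)\quad\text{subject to}\quad X\succeq0, \tag{1}$$

where $f$ is a smooth convex function of a symmetric $n\times n$ matrix. For large $n$, it is common to follow Burer and Monteiro [6] and work with

$$g(U):=f(UU^\top),\qquad U\in\mathbb R^{n\times r},\quad r\ll n. \tag{2}$$

A first-order method for (2) never sees the matrix $\nabla f(X)$. It sees only the thin product $\nabla g(U)=2\nabla f(UU^\top)U$.

Bhojanapalli, Kyrillidis and Sanghavi [5] analyzed gradient descent on $g$ under assumptions on $f$ alone, with the aim of recovering the rates of convex gradient descent near a solution. They asked whether the need for a good starting point can be removed, and whether acceleration carries over. They also noticed that $\|\nabla f(X^\star)\|_2$, which plays no role in the convex rates, enters their step size and their bounds.

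These points lead to one question: *under standard convex assumptions, how many gradient evaluations does the factorization cost?* With access to all of $\nabla f$, the optimal rate for (1) is $1/k^2$ [20]. We answer the question for smooth $f$.

**Overview of our results.** For a target accuracy $\varepsilon$, put

$$\mu=\frac{MD^2}{\varepsilon},\qquad \gamma=\frac{GD}{\varepsilon},\qquad Q=\mu^{1/2}+\mu^{1/6}\gamma^{1/2}. \tag{3}$$

We prove that $\widetilde\Theta(Q)$ evaluations of $\nabla g$ are necessary and sufficient. For fixed positive $M,G,D$, this is $\widetilde\Theta(\varepsilon^{-2/3})$.

- *(i) A globally accelerated method.* We give a factored method that starts from $X=0$ and reaches accuracy $\varepsilon$ in $\widetilde O(Q)$ evaluations. It averages the matrices $X$ over long time scales, and applies momentum to the factors $U$ over short ones.
- *(ii) A matching lower bound.* Every randomized method needs $\Omega(Q)$ evaluations, even with $n/\operatorname{poly}(Q)$ columns. The $k^{-3/2}$ barrier persists under the warm start assumed in [5].
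- *(iii) The role of the gradient at the optimum.* The bounds match in each of $M$, $G$ and $D$. In particular, no method that uses thin factors can avoid a dependence on $\|\nabla f(X^\star)\|_2$.

**Roadmap.** Section 2 defines the model and Section 3 describes the algorithm. Section 4 states the two theorems. Section 5 explains how each phase of the algorithm is initialized, and Section 6 contains the main proofs. Earlier work is discussed in Section 7. Supporting lemmas are proved in the appendices.

## 2 Preliminaries

**Notation.** We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, and $\|\cdot\|_F$, $\|\cdot\|_2$ for the Frobenius and spectral norms. Scalar functions act on symmetric matrices through their eigenvalues. All projectors are orthogonal. The symbols $\widetilde O,\widetilde\Theta$ hide logarithmic factors, including $\log n$.

Let $C\succeq0$, and let $S$ be a subspace with basis matrix $R$. The *Nyström approximation* of $C$ is

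$$C_S:=CR(R^\top CR)^\dagger R^\top C .$$

It is determined by the action of $C$ on $S$. It equals $C^{1/2}PC^{1/2}$, where $P$ projects onto $C^{1/2}S$. Hence

$$C_Sx=Cx\ \text{ for }x\in S,\qquad 0\preceq C_S\preceq C_{S'}\preceq C\ \text{ for }S\subseteq S'. \tag{4}$$

**Assumptions.**

**Definition 2.1.** The class $\mathcal F(M,G,D)$ consists of the convex functions $f$ on symmetric $n\times n$ matrices such that:

- $\|\nabla f(X)-\nabla f(Y)\|_F\le M\|X-Y\|_F$ for all symmetric $X,Y$;
- problem (1) has a minimizer $X^\star$ with $\operatorname{Tr}X^\star\le D$ and $\|\nabla f(X^\star)\|_2\le G$.

We write $f^\star=f(X^\star)$.

**Definition 2.2.** A *factored method of width $r$* knows $M,G,D$ and accesses $f$ through *calls*. In a call it chooses matrices $U,V$ with at most $r$ columns each, and receives $f(UU^\top)$ and $\nabla f(UU^\top)V$. It may be adaptive and randomized. It outputs $\widehat X=\widehat U\widehat U^\top$, where $\widehat U$ has at most $r$ columns.

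A call with $V=U$ is an evaluation of $g$ and $\nabla g$. Allowing other $V$ strengthens the lower bound and simplifies the description of the algorithm. Appendix B.2 shows that the upper bound needs only calls with $V=U$.

We use the standard inequality [20, Theorem 2.1.5]

$$f(X)\ge f(Y)+\langle\nabla f(Y),X-Y\rangle+\tfrac1{2M}\|\nabla f(X)-\nabla f(Y)\|_F^2 . \tag{5}$$

The optimality conditions for (1) are $\nabla f(X^\star)\succeq0$ and $\langle\nabla f(X^\star),X^\star\rangle=0$. With smoothness and (5), they give

$$f(0)-f^\star\le\tfrac12MD^2,\qquad \|\nabla f(X)-\nabla f(X^\star)\|_F^2\le2M\,(f(X)-f^\star)\quad\text{for }X\succeq0. \tag{6}$$

## 3 The factored level method

The *factored level method* (FLM) runs in phases. A phase receives $X^0\succeq0$ with $f(X^0)-f^\star\le\Delta$ and reduces this bound to $3\Delta/4$. We start with $X^0=0$ and $\Delta=MD^2/2$, and stop once $\Delta\le\varepsilon$.

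Within a phase we replace $f$ by $X\mapsto f(DX)/\Delta$. We may therefore assume

$$D=1,\qquad f(X^0)-f^\star\le1,\qquad M\ge2,$$

where $M,G$ now denote the rescaled constants.

**Parameters.** We have not optimized the numerical constants. Set

$$N=M^{1/3},\quad b=\sqrt{2M},\quad L=G+3N^2,\quad \delta=2^{-11},\quad \sigma=\frac\delta b,\quad \tau=\frac{\sigma^2}4,$$

$$\alpha=\frac1{32N},\quad \lambda=\frac N{32},\quad v=\frac1{4N},\quad d=\Big\lceil8\sqrt{L/N}\Big\rceil,\quad T=\Big\lceil N\big(10^4+8\log(1+1/\tau)\big)\Big\rceil .$$

**Gradient model.** A phase represents each gradient as one fixed positive semi-definite matrix $C$, available through products, plus an explicit low-rank symmetric matrix $E_Y$. Put

$$\delta_Y:=5\delta+\sigma\|\nabla f(Y)-\nabla f(X^0)\|_F .$$

We require the following, for every $Y$ at which the algorithm computes $E_Y$:

- **(P1)** $0\preceq C\preceq LI$.
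- **(P2)** $\|\nabla f(Y)-C-E_Y\|_2\le\delta_Y$ and $\sigma\|E_Y\|_F\le\delta_Y$.

Section 5 constructs such a model.

**Entropy and factors.** For $z\ge0$ and $Z\succeq0$, define

$$\varphi(z)=(z+\tau)\log(1+z/\tau)-z,\qquad \Phi(Z)=\operatorname{Tr}\varphi(Z),\qquad q(z)=(\sqrt z-\sqrt\tau)_+ .$$

The function $\Phi$ is a shifted negative entropy, and is strictly convex. The matrix $q(Z)$ is a low-rank approximate square root of $Z$.

**Algorithm 1 (one phase of FLM).** Construct $C$. Set

$$\ell=f(X^0)-\tfrac12,\quad X=X^0,\quad S=\{0\},\quad Z=0,\quad \mathcal C=\{Z'\succeq0:\operatorname{Tr}Z'\le1\}.$$

Repeat the following *epoch* $T$ times, and then return $X$.

1. Compute $E_X$. Add the ranges of $E_X,CE_X,\dots,C^{d-1}E_X$ to $S$.
2. If some unit vector $y\in S$ has $y^\top(C+E_X)y\le-\lambda$, set $X\leftarrow X+\frac\lambda{2M}yy^\top$ and end the epoch.
3. Set $Z_0=Z$ and $U_0=W_0=q(Z_0)$. For $j=1,\dots,d$, with $\theta_j=2/(j+1)$:
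   - Add the range of $U_{j-1}$ to $S$. Set
   $$V_j=(1-\theta_j)W_{j-1}+\theta_jU_{j-1},\qquad Y_j=(1-\alpha)X+\alpha V_jV_j^\top,\qquad B_j=C_S+E_{Y_j}.$$
   - Intersect $\mathcal C$ with the half-space of matrices $Z'$ that satisfy
   $$f(Y_j)-\langle\nabla f(Y_j),Y_j\rangle+\langle B_j,Z'\rangle\le\ell. \tag{7}$$
   If $\mathcal C$ is now empty, return $X$.
   - Set
   $$Z_j=\arg\min_{\mathcal C}\Phi,\qquad U_j=q(Z_j),\qquad W_j=(1-\theta_j)W_{j-1}+\theta_jU_j .$$
4. Set $Z\leftarrow Z_d$. Replace $X$ by $(1-\alpha)X+\alpha W_dW_d^\top$ if this lowers $f$.

**Intuition.** The value $\Phi(Z)$ can grow by only $O(\log M)$ in a phase. In a typical epoch, the factors therefore move by a squared distance of about $1/N$. On so small a region the factored problem is nearly convex, and $d$ momentum steps leave an error of order

$$\frac M{N^3}+\frac L{Nd^2}.$$

When $G$ and $M$ are comparable, the best way to split $k=Nd$ calls is $N\approx d\approx\sqrt k$. This gives the exponent $3/2$. The same two terms appear in the lower bound.

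**Computational complexity.** We store a basis of $S$ together with its image under $C$. An epoch then takes $O(d)$ calls.

No dense $n\times n$ matrix is formed. Indeed, let $P$ project onto the sum of the ranges of the matrices $B_j$ used so far. Conjugation by $2P-I$ preserves $\mathcal C$ and $\Phi$, so the unique minimizer $Z_j$ commutes with $P$. Deleting its block outside the range of $P$ preserves feasibility and cannot increase $\Phi$, so $Z_j=PZ_jP$. Thus $Z_j$ solves a convex program whose size is polynomial in the number of calls and the width. As usual in oracle complexity, we treat these small programs and eigenvalue problems as exactly solvable.

## 4 Global convergence of FLM and its optimality

In this section $M,G,D$ are the original constants, and $\mu,\gamma,Q$ are given by (3).

### 4.1 A global $k^{-3/2}$ rate for smooth $f$

**Theorem 4.1 (Upper bound).** *Let $f\in\mathcal F(M,G,D)$, $\mu>2$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, FLM returns $\widehat X\succeq0$ with $f(\widehat X)-f^\star\le\varepsilon$. It makes at most*

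$$K=O\Big(Q\log\mu+(\mu^{1/4}+\gamma^{1/2})\log(n+\mu+\gamma)\Big)$$

*calls, of width $O\big(K(\mu+\log(K/\zeta))\big)$. The same bounds can be achieved using only evaluations of $g$ and $\nabla g$.*

If $\mu\le2$, then $X=0$ is already $\varepsilon$-optimal by (6).

**Remark 1.** The theorem covers nuclear-norm regularization, that is, minimizing $\psi(A)+\rho\|A\|_*$ for a smooth convex $\psi$. Take $f(X)=\psi(X_{12})+\frac\rho2\operatorname{Tr}X$, where $X_{12}$ is the off-diagonal block. Then $g$ is the usual weight-decay objective $\psi(U_1U_2^\top)+\frac\rho2(\|U_1\|_F^2+\|U_2\|_F^2)$. One may take $D=2\|A^\star\|_*$ and $G=\rho$.

### 4.2 No factored method is faster

**Theorem 4.2 (Lower bound).** *There are absolute constants $c,c'>0$ with the following property. Let $\mu\ge8000$ and $n\ge c'rQ^6$. For every factored method of width $r$ that makes at most $cQ$ calls, there is an $f\in\mathcal F(M,G,D)$ with $\operatorname{rank}X^\star=1$ such that*

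$$\Pr\big[f(\widehat X)-f^\star>\varepsilon\big]\ge0.99 .$$

Solving $Q=k$ for $\varepsilon$ gives the rate in the abstract. Up to logarithms, factored methods match the convex complexity $\sqrt\mu$ exactly when $\gamma\lesssim\mu^{2/3}$.

**Remark 2.** The warm start of [5] does not remove the $k^{-3/2}$ barrier. The function responsible for it, in Step II of Section 6.3, ignores a known unit direction $e_0$. If $Duu^\top$ is its minimizer, then $U^\star=\sqrt D(100e_0+u)$ is also an optimal factor. The known point $U^0=100\sqrt D\,e_0$ satisfies $\|U^0-U^\star\|\le\|U^\star\|/100$, which is assumption (A1) of [5] in rank one.

## 5 Initialization

FLM needs no special starting point, but each phase must initialize its gradient model. We return to the normalization of Section 3 and write $\Gamma_0=\nabla f(X^0)$. By (6), $\Gamma_0$ is within Frobenius distance $b$ of the positive semi-definite matrix $\nabla f(X^\star)$. It therefore has few substantially negative eigenvalues. We find them by a polynomial filter and cancel them to obtain $C$. The differences $\nabla f(Y)-\Gamma_0$ are then approximated by random sketches.

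**Lemma 5.1 (Gradient model).** *Let $s\ge144/\sigma^2$ be an integer.*

1. *With $O(\sqrt{G+b}\,\log(nL))$ calls, one can construct a matrix $C$ satisfying (P1). A block product with $C$ costs one call.*
2. *Suppose that this construction succeeded. For any $Y\succeq0$ given in factored form, four calls produce a matrix $E_Y$ of rank at most $18s$ satisfying (P2).*

*Each construction fails with probability at most $2e^{-s/2}$, conditionally on the past.*

The proof is in Appendix B.1.

## 6 Convergence proofs and lower bounds

Sections 6.1 and 6.2 use the normalization of Section 3. They assume (P1) and (P2) until the last step.

### 6.1 The descent lemma

We first check that $f(X)$ never increases. Suppose that $f(X)\le f(X^0)$. By (6), both $\nabla f(X)$ and $\nabla f(X^0)$ are within Frobenius distance $b$ of $\nabla f(X^\star)$. Hence

$$\delta_X\le7\delta,\qquad \|\nabla f(X)\|_2\le G+b. \tag{8}$$

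If line 2 finds a vector $y$, then $y^\top\nabla f(X)y\le-\lambda+7\delta\le-\lambda/2$. By smoothness, that step lowers $f$ by at least

$$\frac{\lambda^2}{8M}=\frac1{8192N}. \tag{9}$$

Line 4 cannot increase $f$. By induction, (8) holds throughout the phase.

Call an epoch *quiet* if it reaches line 4 with $\Phi(Z_d)-\Phi(Z_0)\le v/2$.

**Lemma 6.1 (Descent lemma).** *In a quiet epoch,*

$$f\big((1-\alpha)X+\alpha W_dW_d^\top\big)\le(1-\alpha)f(X)+\alpha\big(\ell+\tfrac18\big).$$

*Proof.* Define

$$F(Z')=\frac{f((1-\alpha)X+\alpha Z')-(1-\alpha)f(X)}{\alpha},\qquad h(U)=F(UU^\top).$$

The function $F$ is convex and $\alpha M$-smooth. We must show that $h(W_d)\le\ell+1/8$.

*Step I: The factors stay close together.* The matrices $Z_0,\dots,Z_d$ minimize $\Phi$ over a decreasing sequence of convex sets. So $\langle\nabla\Phi(Z_i),Z_j-Z_i\rangle\ge0$ for $i<j$. Lemma A.1 then gives $\|U_j-U_i\|_F^2\le2(\Phi(Z_j)-\Phi(Z_i))$. Since the epoch is quiet,

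$$\max_{i,j}\|U_j-U_i\|_F^2\le v,\qquad \sum_{j=1}^d\|U_j-U_{j-1}\|_F^2\le v. \tag{10}$$

Every $V_j$ and $W_j$ lies in the convex hull of the $U_i$. Hence all these matrices have Frobenius norm at most $1$, and any two are at squared distance at most $v$.

*Step II: Bounding the negative curvature.* Fix $j$, and write $\theta,V,Y,B$ for $\theta_j,V_j,Y_j,B_j$. Put

$$\Gamma=\nabla f(Y)=\nabla F(VV^\top),\qquad e=\|\Gamma-\nabla f(X)\|_F .$$

By (8), $\delta_Y\le7\delta+\sigma e$.

Let $S'$ be the subspace tested in line 2. No vector was found there, so Lemma A.2 gives

$$C_{S'}+E_X\succeq-(\lambda+2L/d^2)I\succeq-2\lambda I .$$

By (4), $C_S\succeq C_{S'}$. By (P2), $\|E_Y-E_X\|_2\le e+\delta_X+\delta_Y$. Also, (4) and (P2) imply

$$\Gamma\succeq B-\delta_YI. \tag{11}$$

Together these give

$$B\succeq-\nu I\quad\text{and}\quad\Gamma\succeq-\nu I,\qquad\text{where }\ \nu:=2\lambda+e+7\delta+2\delta_Y. \tag{12}$$

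*Step III: One momentum step.* Let $\bar h(U)=h(V)+2\langle\Gamma V,U-V\rangle$ be the linearization of $h$ at $V$. We use the identity

$$UU^\top-VV^\top=V(U-V)^\top+(U-V)V^\top+(U-V)(U-V)^\top . \tag{13}$$

First, $\|W_jW_j^\top-VV^\top\|_F\le2\|W_j-V\|_F$. By (13) and the smoothness of $F$,

$$h(W_j)\le\bar h(W_j)+(\|\Gamma\|_2+2\alpha M)\|W_j-V\|_F^2 .$$

Here $W_j-V=\theta(U_j-U_{j-1})$, and $\|\Gamma\|_2+2\alpha M\le G+b+e+N^2/16\le L+e$. Therefore

$$h(W_j)\le(1-\theta)\bar h(W_{j-1})+\theta\bar h(U_j)+L\theta^2\|U_j-U_{j-1}\|_F^2+\theta ev. \tag{14}$$

Second, $W_{j-1}-V=\theta(W_{j-1}-U_{j-1})$. The convexity of $F$, with (12) and (13), gives

$$\bar h(W_{j-1})\le h(W_{j-1})+\theta^2\nu v. \tag{15}$$

Third, we bound $\bar h(U_j)$. Apply (5) to $X$ and $Y$, and use $(1-\alpha)(X-Y)=\alpha(Y-VV^\top)$ and $\alpha\le1/2$. This yields

$$h(V)\le f(Y)+\langle\Gamma,VV^\top-Y\rangle-\frac{e^2}{4\alpha M},$$

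and hence

$$\bar h(U_j)\le f(Y)-\langle\Gamma,Y\rangle+\langle\Gamma V,2U_j-V\rangle-\frac{e^2}{4\alpha M}.$$

The range of $V$ lies in $S$, so $(\Gamma-B)V=(\Gamma-C-E_Y)V$. Replacing $\Gamma V$ by $BV$ therefore costs at most $3\delta_Y$. Moreover,

$$\langle BV,2U_j-V\rangle=\langle B,U_jU_j^\top\rangle-\langle B,(U_j-V)(U_j-V)^\top\rangle\le\langle B,U_jU_j^\top\rangle+\nu v .$$

By Lemma A.1, the matrix $Z_j-U_jU_j^\top$ is positive semi-definite with Frobenius norm at most $\sigma$. Since $C_S\succeq0$,

$$\langle B,U_jU_j^\top\rangle\le\langle B,Z_j\rangle+\sigma\|E_Y\|_F\le\langle B,Z_j\rangle+\delta_Y .$$

Finally, $Z_j$ satisfies the cut (7). We conclude that

$$\bar h(U_j)\le\ell+4\delta_Y+\nu v-\frac{e^2}{4\alpha M}. \tag{16}$$

*Step IV: Combining the bounds.* By (14)–(16),

$$h(W_j)-\ell\le(1-\theta)\big(h(W_{j-1})-\ell\big)+\theta\omega+L\theta^2\|U_j-U_{j-1}\|_F^2, \tag{17}$$

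where $\omega=4\delta_Y+2\nu v+ev-e^2/(4\alpha M)$. Using $v\le1/4$, $\delta_Y\le7\delta+\sigma e$ and $5\sigma\le v$, we get

$$\omega\le39\delta+4\lambda v+4ev-\frac{e^2}{4\alpha M}\le39\delta+4\lambda v+16\alpha Mv^2\le\frac3{32}.$$

Multiply (17) by $j(j+1)$ and sum over $j$. The sum telescopes because $(1-\theta_j)j(j+1)=j(j-1)$. Since $\theta_j^2j(j+1)\le4$, (10) gives

$$h(W_d)-\ell\le\frac3{32}+\frac{4Lv}{d^2}\le\frac3{32}+\frac1{64}<\frac18 .\qquad\blacksquare$$

### 6.2 Proof of the upper bound (Theorem 4.1)

We show that a phase returns $X$ with $f(X)-f^\star\le3/4$. Since $f(X)$ never increases, we may assume that $f(X^0)-f^\star>3/4$. Then $\ell>f^\star+1/4$.

*Step I: The optimum satisfies every cut.* Consider a cut made at $Y$, and put $x=\|\nabla f(Y)-\nabla f(X^\star)\|_F/b$. By (6), $\delta_Y\le6\delta+\delta x$. Inequality (11) holds in every epoch, since it uses only (4) and (P2). By (11), (5) and $\operatorname{Tr}X^\star\le1$, the left side of (7) at $X^\star$ is at most

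$$f(Y)+\langle\nabla f(Y),X^\star-Y\rangle+\delta_Y\le f^\star-x^2+6\delta+\delta x\le f^\star+7\delta<\ell .$$

So $\mathcal C$ is never empty, and all $T$ epochs are run.

*Step II: Many epochs are quiet.* By (9), at most $8192N$ epochs end in line 2. The value $\Phi(Z)$ never decreases, and it lies in $[0,\log(1+1/\tau)]$ by Lemma A.1. So at most $8N\log(1+1/\tau)$ epochs raise it by more than $v/2$. This leaves at least $64N=2/\alpha$ quiet epochs.

The quantity $(f(X)-\ell-1/8)_+$ starts at $3/8$ and never increases. By Lemma 6.1, each quiet epoch multiplies it by at most $1-\alpha$. Its final value is at most $\frac38\exp(-2)<\frac18$. Hence

$$f(X)\le\ell+\tfrac14=f(X^0)-\tfrac14\le f^\star+\tfrac34 .$$

*Step III: Calls, width and failure probability.* The epochs of one phase use

$$O(Td)=O\big(\sqrt{NL}\,\log M\big)=O\big((M^{1/2}+M^{1/6}G^{1/2})\log M\big)$$

calls. The construction of $C$ uses $O((M^{1/4}+G^{1/2})\log(nL))$ more. The rescaled constants $M$ and $G$ grow by a factor $4/3$ per phase, and never exceed $\mu$ and $\gamma$. Summing the geometric series gives the bound $K$.

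Apply Lemma 5.1 in every phase with $s=\lceil288\mu/\delta^2+2\log(2K/\zeta)\rceil$. There are at most $K$ constructions. Each fails with probability at most $\zeta/K$, given that the earlier ones succeeded. So all succeed with probability at least $1-\zeta$.

Each $U_j$ has rank at most $1/\tau\le s$, so an epoch raises the rank of $X$ by at most $ds$. Every query point thus has rank $O(Ks)$. Every block to be multiplied either is a factor of the query point or has $O(s)$ columns. This proves the width bound. The last assertion of the theorem is proved in Appendix B.2. $\blacksquare$

### 6.3 Proof of the lower bound (Theorem 4.2)

We return to the original constants $M,G,D$. The hard functions place the solution on one copy of a path, hidden among many identical copies.

Write $\mathbb R^n=\mathcal E\oplus(\mathbb R^J\otimes\mathbb R^m)$, where $\mathcal E$ contains a unit vector $e_0$. We view elements of $\mathbb R^J\otimes\mathbb R^m$ as $J\times m$ arrays. Put $u=J^{-1/2}\mathbf 1\otimes e_1$. For a subspace $\mathcal R\subseteq\mathbb R^m$, define

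$$\mathcal H_p=\mathcal E+(\mathbb R^p\otimes e_1)+(\mathbb R^J\otimes\mathcal R),$$

where $\mathbb R^p$ is the span of the first $p$ coordinates of $\mathbb R^J$. Call $\mathcal R$ *$\eta$-good* if the projection of $e_1$ onto $\mathcal R$ has norm at most $\eta$.

**Lemma 6.2.** *Let $p_0\le\dots\le p_k$. Suppose that for every $\eta$-good $\mathcal R$, every $t<k$ and every $X\succeq0$,*

$$\operatorname{range}X\subseteq\mathcal H_{p_t}\quad\Longrightarrow\quad\nabla f(X)\,\mathcal H_{p_t}\subseteq\mathcal H_{p_{t+1}}. \tag{18}$$

*Let $m\ge100(2k+1)rJ/\eta^2$. Then every method of width $r$ with $k$ calls admits an orthogonal matrix $O$, fixing $\mathcal E$, with the following property. When the method is run on $X\mapsto f(OXO^\top)$, with probability at least $0.99$ the range of $O\widehat XO^\top$ lies in $\mathcal H_{p_k}$ for some $\eta$-good $\mathcal R$.*

*Proof.* Fix the random seed of the method, and let $O$ be Haar distributed on $\mathcal E^\perp$. We expose $O$ gradually on a growing subspace $\mathcal V$, starting from $\mathcal V=\mathcal E$. Given what has been exposed, the restriction of $O$ to $\mathcal V^\perp$ is a uniformly random isometry onto $(O\mathcal V)^\perp$. By invariance of Haar measure, this remains true after we expose $Ox$ or $O^\top x$ for any vector $x$ determined by the past.

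For a call $(U,V)$, first expose $O$ on the columns of $U$ and $V$, one at a time. If a column is not in $\mathcal V$, its normalized component in $\mathcal V^\perp$ is mapped to a uniform unit vector of $(O\mathcal V)^\perp$. Generate that vector by projecting and normalizing a fresh standard Gaussian array. The effect is to add this array to the span $O\mathcal V$.

Next, expose $O^\top$ on the columns of $\nabla f(OUU^\top O^\top)OV$. This adds those columns to $O\mathcal V$ and determines the answer to the call. At the end, expose $O$ on the columns of $\widehat U$.

At most $(2k+1)r$ Gaussian arrays are used, and we may draw that many in advance. Let $\mathcal R$ be the span of all their rows. It has dimension at most $(2k+1)rJ$ and a rotation-invariant law. By Markov's inequality, it is $\eta$-good with probability at least $0.99$.

All the arrays lie in $\mathbb R^J\otimes\mathcal R$. When $\mathcal R$ is good, (18) and induction show that $O\mathcal V\subseteq\mathcal H_{p_t}$ after $t$ calls. So the range of $O\widehat U$ lies in $\mathcal H_{p_k}$. Averaging over the seed and over $O$ yields a fixed $O$ with the stated property. $\blacksquare$

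The class $\mathcal F(M,G,D)$ is invariant under such rotations. We apply the lemma to two functions. Both are nonnegative on the cone and have $f^\star=0$.

*Step I: The term $\mu^{1/2}$.* Here we embed Nesterov's hard quadratic [20] in one column of $X$. Take $J=k+1$, $\eta=1/2$ and $a=D/(2\sqrt J)$. Let $y_1,\dots,y_J\in\mathbb R^m$ be the rows of the component of $Xe_0$ in $\mathbb R^J\otimes\mathbb R^m$. Define

$$f(X)=\frac M8\Big(\|y_1-ae_1\|^2+\sum_{i<J}\|y_i-y_{i+1}\|^2\Big).$$

This function is convex and $M$-smooth. Its value and gradient vanish at $X^\star=\frac D2(e_0+u)(e_0+u)^\top$, which has trace $D$.

Only neighboring rows interact, so (18) holds with $p_t=t$. If the range of $X$ lies in $\mathcal H_k$, then $y_J\in\mathcal R$, and so $\|y_J-ae_1\|^2\ge3a^2/4$. By Cauchy–Schwarz,

$$f(X)\ge\frac M{8J}\cdot\frac{3a^2}4=\frac{3MD^2}{128(k+1)^2}. \tag{19}$$

*Step II: The construction for the term $\mu^{1/6}\gamma^{1/2}$.* A method that has not reached the end of the path must cut the solution off somewhere. We use a linear term that penalizes abrupt cutoffs, and a smooth term that penalizes everything except mixtures of abrupt cutoffs.

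Assume $G>0$. Let $N\ge2$ and $d\ge1$ be integers, and let $k\le(N-1)d$. Set

$$J=2Nd,\qquad a=\frac D{2N},\qquad \eta=\frac1{16N^2}.$$

For $i\le N$, let $I_i=\{(2i-2)d+1,\dots,(2i-1)d\}$ and $w_i=d^{-1/2}\mathbf 1_{I_i}\otimes e_1$. The $w_i$ are orthonormal. For a symmetric matrix $X$ on $\mathbb R^J\otimes\mathbb R^m$, let $\mathcal A(X)$ be the $N\times N$ matrix with entries $w_i^\top Xw_j$.

Let $\mathbf 1_j\in\mathbb R^N$ be the indicator of the first $j$ coordinates, and let $\mathcal P=\operatorname{conv}\{\mathbf 1_j\mathbf 1_j^\top:1\le j\le N\}$. Define the compact convex set

$$\mathcal K=\Big\{X:\ \|X\|_F\le D,\ \ \max_{i,j}|\mathcal A(X)_{ij}-aY_{ij}|\le\eta D\ \text{ for some }Y\in\mathcal P\Big\}.$$

Let $\mathcal L$ be the Laplacian of the path on $J$ vertices, so that $0\preceq\mathcal L\preceq4I$. Write $\bar X$ for the compression of $X$ to $\mathcal E^\perp$, and set

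$$f(X)=\frac G4\langle\mathcal L\otimes I,\bar X\rangle+\frac M2\operatorname{dist}_F(\bar X,\mathcal K)^2 .$$

This function is convex and $M$-smooth. The matrix $X^\star=Duu^\top$ lies in $\mathcal K$, since $\mathcal A(X^\star)=a\mathbf 1_N\mathbf 1_N^\top$. Also $(\mathcal L\otimes I)u=0$. Hence $f(X^\star)=0$ and $\|\nabla f(X^\star)\|_2\le G$.

*Step III: Verifying (18).* Let $p_0<p_1<\cdots$ list the integers in $\bigcup_i[(2i-1)d,\,2id]$. Fix $p$ in the $i$-th interval and an $\eta$-good $\mathcal R$. Let $P$ project onto $\mathcal H_p\cap\mathcal E^\perp$. Then $Pw_j=w_j$ for $j\le i$, and $\|Pw_j\|\le\eta$ for $j>i$.

We claim that $X\in\mathcal K$ implies $PXP\in\mathcal K$. The Frobenius norm does not increase. The leading $i\times i$ block of $\mathcal A(X)$ is unchanged, and every other entry of $\mathcal A(PXP)$ has magnitude at most $\eta D$. Finally, $\mathcal P$ is closed under zeroing the entries outside the leading $i\times i$ block. This proves the claim.

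Now suppose that $\bar X=P\bar XP$, and let $X'$ be its nearest point in $\mathcal K$. The point $PX'P\in\mathcal K$ is at least as close, so $X'=PX'P$. Hence

$$\nabla f(X)=\tfrac G4\,\mathcal L\otimes I+M(\bar X-X')$$

maps $\mathcal H_p$ into $\mathcal H_{p+1}$. This proves (18). Since $k\le(N-1)d$, the index $p_k$ lies in one of the first $N-1$ intervals.

*Step IV: The cost of stopping early.* Let $X\succeq0$ have range in $\mathcal H_{p_k}$, and let $X'$ be the nearest point to $\bar X$ in $\mathcal K$. Consider the linear functional

$$\Psi(Y)=\sum_{i<N}\big(Y_{ii}-Y_{i,i+1}-Y_{i+1,i}+Y_{i+1,i+1}\big).$$

Its coefficients have Euclidean norm at most $\sqrt{6N}$, and their absolute values sum to $4(N-1)$. Every $Y\in\mathcal P$ satisfies $\Psi(Y)+Y_{NN}=1$. By Step III, $|\mathcal A(X')_{NN}|\le\eta D$. Therefore

$$\Psi(\mathcal A(X'))\ge a-4N\eta D=\frac D{4N}. \tag{20}$$

On the other hand, for $x\in\mathbb R^J$, two applications of Cauchy–Schwarz give

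$$\sum_{i<N}\frac1d\Big(\sum_{j\in I_i}(x_j-x_{j+2d})\Big)^2\le2d\sum_{i<N}\sum_{j\in I_i}\sum_{l=j}^{j+2d-1}(x_l-x_{l+1})^2\le2d^2\,x^\top\mathcal Lx .$$

The last step holds because each edge is counted at most $d$ times. Write $\bar X$ as a sum of matrices $zz^\top$, and apply this bound to the first column of each array $z$. We obtain $\Psi(\mathcal A(\bar X))\le2d^2\langle\mathcal L\otimes I,\bar X\rangle$. With (20), this gives

$$\frac D{4N}\le2d^2\langle\mathcal L\otimes I,\bar X\rangle+\sqrt{6N}\,\|\bar X-X'\|_F\le\frac{8d^2f(X)}G+\sqrt{\frac{12Nf(X)}M}.$$

One of the last two terms is at least $D/(8N)$. Hence

$$f(X)\ge\min\Big\{\frac{GD}{64Nd^2},\ \frac{MD^2}{768N^3}\Big\}. \tag{21}$$

*Step V: Choosing the parameters.* Suppose first that $\gamma\le\mu^{2/3}$, so that $Q\le2\sqrt\mu$. For a small enough $c$, the bound $k\le cQ$ implies $k+1\le\sqrt\mu/7$. The right side of (19) then exceeds $\varepsilon$.

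Otherwise, $Q\le2\mu^{1/6}\gamma^{1/2}$. Take

$$N=\lfloor\mu^{1/3}/10\rfloor\ge2,\qquad d=\big\lfloor\sqrt{\gamma/N}/9\big\rfloor\ge1 .$$

The right side of (21) exceeds $\varepsilon$, and $(N-1)d\ge\sqrt{N\gamma}/36\ge cQ$ for a small enough $c$.

In both cases $k,J=O(Q)$ and $\eta^{-2}=O(Q^{8/3})$. The dimension $Jm+1$ required by Lemma 6.2 is therefore $O(rQ^6)$. Any remaining dimensions are placed in $\mathcal E$. $\blacksquare$

## 7 Related work

**Convex approaches.** Accelerated projected gradient descent needs $O(\varepsilon^{-1/2})$ full gradients [20], which corresponds to width $n$. The Frank–Wolfe methods of Hazan [14] and Laue [17] keep thin factors and solve $O(1/\varepsilon)$ eigenvector problems. With Lanczos iterations, this amounts to $\widetilde O(\varepsilon^{-3/2})$ calls. Conditional gradient sliding [16] reduces the number of distinct gradients to $O(\varepsilon^{-1/2})$, but still solves $O(1/\varepsilon)$ eigenvector problems in sequence.

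Faster low-rank methods use additional structure. Wang and Kılınç-Karzan [23] obtain acceleration for a class of semi-definite programs with strict complementarity. Garber [12] obtains a linear rate under quadratic growth and a common rank of the solutions. For general smooth convex $f$ and thin factors, we know of no earlier bound of $o(1/\varepsilon)$ calls, and of no lower bound with exponent above $1/2$.

**Burer–Monteiro factorization.** The closest work is [5], which proves a local linear rate under restricted strong convexity and states a local $1/k$ rate for smooth $f$.

As formulated in [5, Theorem 4.1], the second statement needs an additional hypothesis. In $\mathbb R^2$, let $u\ne e_1$ be a unit vector arbitrarily close to $e_1$, and let $w\perp u$ be a unit vector. The function $f(X)=\frac12(w^\top(X-e_1e_1^\top)w)^2$ is minimized at $e_1e_1^\top$, yet $u$ is a non-optimal stationary point of $g$. We do not use any result of [5].

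Li and Lin [18] prove local accelerated linear convergence under restricted strong convexity. Zhang [24] determines when extra columns remove spurious local minima for strongly convex $f$. The methods of [17, 19, 1] combine factored steps with Frank–Wolfe steps, and obtain their global guarantees from the latter.

| Reference | Calls | Width | Starting point |
|---|---|---|---|
| [20] | $O(\varepsilon^{-1/2})$ | $n$ | $X=0$ |
| [14, 17], with Lanczos | $\widetilde O(\varepsilon^{-3/2})$ | $O(\varepsilon^{-1})$ | $X=0$ |
| Theorem 4.1 | $\widetilde O(\varepsilon^{-2/3})$ | $\widetilde O(\varepsilon^{-5/3})$ | $X=0$ |
| Theorem 4.2 | $\Omega(\varepsilon^{-2/3})$ | up to order $\varepsilon^4n$ | any |

*Table 1: Bounds for smooth convex $f$, with $M,G,D$ fixed and positive.*

**Sources of the techniques.** Projection onto accumulated cuts comes from level methods [4, 15]. The weights $\theta_j$ are Nesterov's [20]. Alternating negative-curvature steps with acceleration on a nearly convex function follows Carmon, Duchi, Hinder and Sidford [7]. Rates between $1/k$ and $1/k^2$ also arise for inexact oracles [11]. The range finder and the Nyström approximation are standard [13], and Lemma A.2 rests on a discrete form of the IMS localization formula [9].

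Lower bounds for matrix–vector products appear in [22]. Our Lemma 6.2 adapts ideas from the reductions to block Krylov methods in [8, 3]. Lower bounds for adaptive linear queries are also studied in [21]. The identity $\Psi(Y)+Y_{NN}=1$ is an equality case of the triangle inequality for cut metrics, familiar from [2].

What we believe to be new, apart from the theorems, is the use of the entropy to confine the factors during an epoch (Lemma 6.1), and the hard function in Steps II–IV of Section 6.3.

## 8 Conclusion

For smooth convex semi-definite problems, factored first-order methods need no warm start and can be accelerated. Their optimal rate is $k^{-3/2}$ up to logarithms, and the gap from Nesterov's rate is governed by $\|\nabla f(X^\star)\|_2$.

Our measure is the number of sequential gradient evaluations. FLM uses wider factors than Frank–Wolfe, and we do not claim an improvement in total arithmetic. It remains open whether the same rate is attainable with width $O(1/\varepsilon)$, and whether the factor $\log\mu$ can be removed.

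## A Supporting lemmata

**Lemma A.1.** *Let $Z,Z'\succeq0$ have trace at most $1$. Then:*

1. *$0\le\Phi(Z)\le\log(1+1/\tau)$, $\|q(Z)\|_F\le1$ and $\operatorname{rank}q(Z)\le1/\tau$.*
2. *$Z-q(Z)^2\succeq0$ and $\|Z-q(Z)^2\|_F\le2\sqrt\tau=\sigma$.*
3. *$\|q(Z')-q(Z)\|_F^2\le2\big(\Phi(Z')-\Phi(Z)-\langle\nabla\Phi(Z),Z'-Z\rangle\big)$.*

*Proof.* For $z\in[0,1]$ we have $0\le\varphi(z)\le z\log(1+1/\tau)$ and $0\le z-q(z)^2\le2\sqrt{\tau z}$. Also $q(z)=0$ for $z\le\tau$. These facts give the first two claims.

For the third, let $(x_i,a_i)$ and $(y_j,c_j)$ be the eigenpairs of $Z'$ and $Z$. Each side equals the sum over $i,j$ of $\langle a_i,c_j\rangle^2$ times the corresponding scalar expression in $x_i,y_j$. So it suffices to treat scalars $x,y\ge0$. Using $\log t\ge2(1-t^{-1/2})$, we get

$$\varphi(x)-\varphi(y)-\varphi'(y)(x-y)=(x+\tau)\log\frac{x+\tau}{y+\tau}-x+y\ge\big(\sqrt{x+\tau}-\sqrt{y+\tau}\big)^2 .$$

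For $z\neq\tau$ we have $0\le q'(z)\le\sqrt2\,\frac{d}{dz}\sqrt{z+\tau}$. So the right side is at least $\frac12(q(x)-q(y))^2$. $\blacksquare$

**Lemma A.2.** *Let $0\preceq C\preceq LI$, let $E$ be symmetric, and let $\lambda\ge0$. Let $S$ contain the ranges of $E,CE,\dots,C^{d-1}E$. If $y^\top(C+E)y\ge-\lambda\|y\|^2$ for all $y\in S$, then*

$$C_S+E\succeq-(\lambda+2L/d^2)I .$$

*Proof.* Let $S_j$ be the sum of the ranges of $E,\dots,C^jE$, with $S_{-1}=\{0\}$. For $j<d$, let $P_j$ project onto $S_j\cap S_{j-1}^\perp$. Put $P_d=I-\sum_{j<d}P_j$ and $A=C_S$. Since $A$ agrees with $C$ on $S_{d-1}$ and $CS_j\subseteq S_{j+1}$, we have $P_iAP_j=0$ whenever $|i-j|\ge2$.

Define $R_1=\sum_j\cos(\frac{\pi j}{2d})P_j$ and $R_2=\sum_j\sin(\frac{\pi j}{2d})P_j$. Then

$$R_1AR_1+R_2AR_2=A-\Big(1-\cos\frac\pi{2d}\Big)\Big(A-\sum_jP_jAP_j\Big)\preceq A+\frac{2L}{d^2}I .$$

Given $z$, put $y=R_1z$. Then $y\in S$ and $\|y\|\le\|z\|$. Also $y^\top Ey=z^\top Ez$, because $E=P_0EP_0$. Since $R_2AR_2\succeq0$,

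$$z^\top(A+E)z\ge y^\top(C+E)y-\frac{2L}{d^2}\|z\|^2\ge-\Big(\lambda+\frac{2L}{d^2}\Big)\|z\|^2 .\qquad\blacksquare$$

**Lemma A.3 (Range finder; cf. [13]).** *Let $A=A_1+A_2$ with $A_1,A_2$ symmetric, $\operatorname{rank}A_1\le s$, $\|A_2\|_2\le\beta$ and $\|A_2\|_F\le\beta\sqrt s$. Let $\Omega$ be an $n\times9s$ standard Gaussian matrix. With probability at least $1-2e^{-s/2}$, the following holds for every $\Xi$: the projector $P$ onto the range of $A\Omega+\Xi$ satisfies*

$$\|(I-P)A\|_2\le6\beta+\|\Xi\|_2 .$$

*Proof.* We use two standard facts, each of which fails with probability at most $e^{-s/2}$.

- An $s\times9s$ standard Gaussian matrix has smallest singular value at least $\sqrt s$ [10, Theorem II.13].
- $\|A_2\Omega\|_2\le\|A_2\|_F+4\sqrt s\,\|A_2\|_2$ [13, Propositions 10.1 and 10.3].

Let $x$ be a unit vector with $Px=0$. Apply the first fact on the range of $A_1$. Then

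$$\sqrt s\,\|A_1x\|\le\|\Omega^\top A_1x\|=\|\Omega^\top A_2x+\Xi^\top x\|\le5\beta\sqrt s+\|\Xi\|_2 .$$

Since $\|A_2x\|\le\beta$, the claim follows. $\blacksquare$

## B Initialization proofs

### B.1 Proof of Lemma 5.1

*Step I: Constructing $C$.* By (6), the spectrum of $\Gamma_0$ lies in $[-b,G+b]$, and the squares of its negative eigenvalues sum to at most $b^2$. So at most $b^2/\delta^2\le s$ eigenvalues are below $-\delta$. Write

$$\Gamma_0+2\delta I=H_+-H,\qquad H_+,H\succeq0,\quad H_+H=0 .$$

Put $\xi=\delta^2/(8nL)$. A shifted Chebyshev polynomial $\chi$ of degree $O(\sqrt{G+b}\,\log(nL))$ satisfies $|\chi|\le1$ on $[-\delta,G+b]$ and $|\chi|\ge6b\sqrt n/\xi$ on $(-\infty,-2\delta]$.

Compute $\chi(\Gamma_0)\Omega$, and let $P$ project onto its range. Apply Lemma A.3 with $\beta=\sqrt n$, taking for $A_1$ the part of $\chi(\Gamma_0)$ that comes from eigenvalues below $-\delta$. This gives $\|(I-P)\chi(\Gamma_0)\|_2\le6\sqrt n$. The matrix $H$ has norm at most $b$ and is supported on eigenvalues of $\Gamma_0$ below $-2\delta$. Hence $\|(I-P)H\|_2\le\xi$, and so $\|PHP-H\|_2\le2\xi$.

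With one more call, compute $P(\Gamma_0+2\delta I)P$ and split it into positive and negative parts as $\widetilde H_+-\widetilde H$. This matrix is within Frobenius distance $b$ of $P(\nabla f(X^\star)+2\delta I)P\succeq0$, so $\|\widetilde H\|_F\le b$.

We have $\widetilde H-PHP=\widetilde H_+-PH_+P$. Take the inner product of the two sides. Since $\langle\widetilde H,\widetilde H_+\rangle=0$ and the cross terms are nonpositive,

$$\|\widetilde H-PHP\|_F^2\le\langle PHP,PH_+P\rangle=\langle PHP-H,H_+\rangle\le2\xi nL=\delta^2/4 .$$

Therefore $\|\widetilde H-H\|_2\le\delta$. Define

$$C=\Gamma_0+\widetilde H+4\delta I=H_++(\widetilde H-H)+2\delta I .$$

Then

$$\delta I\preceq C\preceq(G+2b+4\delta)I\preceq(L-\delta)I, \tag{22}$$

which implies (P1). A product with $C$ takes one call at $X^0$.

*Step II: Constructing $E_Y$.* Let $A=\nabla f(Y)-\Gamma_0$. Draw a fresh $\Omega$, and let $P'$ project onto the range of $A\Omega$. Apply Lemma A.3 with $\beta=\|A\|_F/\sqrt s$, taking for $A_1$ the best rank-$s$ approximation of $A$. This gives

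$$\|A-P'AP'\|_2\le12\|A\|_F/\sqrt s\le\sigma\|A\|_F .$$

Set $E_Y=P'AP'-\widetilde H$. It has rank at most $18s$. Computing it takes two products with $A$, that is, four calls. Since $\nabla f(Y)-C-E_Y=A-P'AP'-4\delta I$, we obtain

$$\|\nabla f(Y)-C-E_Y\|_2\le\delta_Y-\delta,\qquad \sigma\|E_Y\|_F\le\sigma\|A\|_F+\delta\le\delta_Y-\delta. \tag{23}$$

This implies (P2). $\blacksquare$

### B.2 Using only the gradient of $g$

For $Y=UU^\top$, the numbers $f(Y)$ and $\langle\nabla f(Y),Y\rangle=\frac12\langle\nabla g(U),U\rangle$ are available exactly. For a general product, evaluate $\nabla g$ at $[\,U,\ tV\,]$ and divide the last block by $2t$. The result is $\nabla f(Y+t^2VV^\top)V$, which differs from $\nabla f(Y)V$ by at most $Mt^2\|V\|_F^3$. So every product is available to any prescribed accuracy with one evaluation, at no more than twice the width.

Small errors in Appendix B.1 change the bounds (22) and (23) by arbitrarily little. Indeed, Lemma A.3 allows a perturbation $\Xi$, and taking the negative part of a symmetric matrix is $1$-Lipschitz in the Frobenius norm.

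It remains to treat the products with $C$ in Algorithm 1. Compute them on successive orthonormal blocks $R_1,R_2,\dots$ that span $S$. From the answer for $R_i$, keep the component orthogonal to $R_1,\dots,R_i$. Symmetrize the component along $R_i$, and fill in the components along earlier blocks from the earlier answers, by symmetry.

The corrected answers are exact products with a single symmetric matrix $C'$, whose compression to the orthogonal complement of the final $S$ we take to be that of $C$. The norm $\|C'-C\|_2$ can be made arbitrarily small. Since (22) and (23) have slack $\delta$, properties (P1) and (P2) hold for $C'$. Sections 6.1 and 6.2 are deterministic given these properties, so they apply without change.
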